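# Counting Rival Policies in Dynamic Games: Sharp Identification of Payoffs and Patience from One Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a dynamic game is observed responding to several rival policies, while the law of motion never changes. How many policies are needed to recover the player's payoffs? Liu and Lin (2026) gave a lower bound, verified it in 47 cases, and left its attainment in general open. We prove that it is always attained, and by a generic design. More precisely, we compute the generic dimension of the feasible payoff set for every number of policies. The argument starts from the linear system for quantal responses used by Liao et al. (2026) and determines its rank by an explicit construction. Under logit shocks, we also find the exact number of policies that generically identifies an unknown discount factor, even when payoffs are unrestricted. Finally, with enough players, no outside variation is needed: on an open set of games, the equilibria of a single game attain these counts almost everywhere.

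## 1 Introduction

Choices in a dynamic game reflect both current payoffs and continuation values, and both are averaged over the rivals' actions. One equilibrium therefore does not reveal the payoffs (Pesendorfer and Schmidt-Dengler, 2008). Even without rivals, one environment does not reveal the discount factor (Rust, 1994; Magnac and Thesmar, 2002). A natural remedy is to observe the same player against several rival policies.

Liu and Lin (2026) ask how many policies this takes. Suppose there are $M$ states, $A$ own actions and $B$ rival action profiles, and that payoffs depend on the rival profile through $K$ features. With two or more transition kernels, they show that the least number of policies identifying payoffs up to a constant is $\lceil (MK-1)/(M-1)\rceil$. With one kernel, identification requires $K<B$, and they place the least number between

$$
E^*=\max\left\{\left\lceil\frac{MAK-1}{M(A-1)}\right\rceil,\ \left\lceil\frac{MK-1}{M-1}\right\rceil\right\}
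\qquad\text{and}\qquad
K+\left\lceil\frac{MK-1}{M-1}\right\rceil . \tag{1}
$$

They certify by exact arithmetic that $E^*$ is attained on a grid of 47 cases, and state the general case as open (their Section 3.3).

Counting equations does not answer the question. All environments share one kernel, the rivals must randomize independently, and the features are arbitrary. Any of these constraints could force dependencies among the equations.

We build on the approach of Liao et al. (2026) to inverse zero-sum games. They insert the opponent's observed strategy into the logarithm of the quantal response condition. This gives a linear system whose rows are opponent-averaged features, and its rank decides identifiability. We stack these rows across environments and study the linear relations among them. Each relation cancels the current payoff and leaves a constraint on continuation values. We then show that a single kernel can direct these constraints at prescribed environments, so that no avoidable dependency occurs.

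### 1.1 Motivating Applications

**Industrial Organization.** Markets with the same technology may settle into different equilibria. A firm then faces different rival behavior under one law of motion. Our counts say when this variation can replace a normalization of the outside option or a calibrated discount factor.

**Multi-Agent Reward Learning.** A learner interacting with another agent can often change its own policy, but cannot change the environment. Our counts give the number of policies it must deploy to recover that agent's reward.

### 1.2 Major Contributions

- **The one-kernel count.** For every $M$, $A$ and feature space with $K<B$, exactly $E^*$ policies are needed (Theorem 2.3). This settles the open problem. The earlier upper bound is strictly larger whenever $K\ge2$.
- **The feasible set.** We give its generic dimension for every number of policies, including the saturated case $K=B$ (Theorem 2.4).
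- **The discount factor.** We give the exact threshold for generic global identification (Theorem 3.1). In a two-player binary game with unrestricted payoffs, it is four policies for any number of states.
- **Equilibrium variation.** Under a simple condition on the action sets, the required policies can all be equilibria of one game (Theorem 4.2).

### 1.3 Related Work

**Inverse Reinforcement Learning and Inverse Games.** Ng et al. (1999) describe the reward ambiguity caused by potential shaping. Cao et al. (2021) and Rolland et al. (2022) remove it by varying transitions or discount factors. Liao et al. (2026) give rank conditions and confidence sets for one equilibrium of a zero-sum game with known discounting. Bergerault et al. (2026) study reward identifiability from a follower's regularized responses.

The closest work is Liu and Lin (2026). The model, the lower bound $E^*$ and the impossibility result for $K=B$ are theirs. They also treat unknown patience in an appendix. Our count for that problem rests on the one-kernel rank that they leave open.

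**Dynamic Discrete Choice.** The inversion of choice probabilities goes back to Hotz and Miller (1993). Komarova et al. (2018), Abbring and Daljord (2020) and Hao et al. (2025) study the discount factor under restrictions on payoffs. Sweeting (2009) and de Paula and Tang (2012) use multiple equilibria for identification in static games.

**Generic Rank.** Bounding a generic rank by a degenerate example is a standard method. Our use of error-correcting codes in Section 4 adapts an idea from the study of tensor rank (Catalisano et al., 2002).

**Paper Organization.** Section 2 treats a known discount factor and Section 3 an unknown one. Section 4 treats multiple equilibria, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector and $\delta_x$ for a coordinate vector. A property is *generic* if it holds outside the zero set of a nonzero polynomial. "Almost every" refers to Lebesgue measure.

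## 2 Payoffs under a Known Discount Factor

### 2.1 Problem Formulation

The states are $x\in[M]$ and the player's actions are $a\in[A]$, with $M,A\ge2$. The rivals choose a profile $b$ from a product $\mathcal B$ of finite sets, with $|\mathcal B|=B$. The player receives $u(x,a,b)$ and discounts by $\beta\in(0,1)$. The next state has distribution $P(x,a,b)\in\mathbb R^M$.

**Assumption 2.1 (Linear payoffs).** There is a known subspace $F\subseteq\mathbb R^B$ of dimension $K$, containing $\mathbf 1$, such that $u(x,a,\cdot)\in F$ for all $(x,a)$.

Let $\mathcal U$ be the space of such payoffs. It has dimension $MAK$.

In environment $e\in[E]$, the rivals draw $b$ at state $x$ from a product distribution $q^e_x$. A *design* is a pair $(P,q)$ with positive entries. We parametrize it by $P$ and the rivals' marginal distributions. A superscript $e$ denotes averaging over $b$, as in

$$u^e(x,a)=\sum_b q^e_x(b)\,u(x,a,b).$$

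The player's logit response $p^e$ is given by

$$
\log p^e(a\mid x)=u^e(x,a)+\beta P^e(x,a)\cdot V_e-V_e(x), \tag{2}
$$

where $V_e\in\mathbb R^M$ is the unique solution of the soft Bellman equation

$$V_e(x)=\log\sum_a\exp\{u^e(x,a)+\beta P^e(x,a)\cdot V_e\}.$$

The analyst knows the design and $p^1,\dots,p^E$. A pair $(u',\beta')\in\mathcal U\times(0,1)$ is *feasible* if it generates the same responses.

Let $\mathcal H=\{w\in\mathbb R^M:\mathbf 1\cdot w=1\}$. For any array $h$ with entries $h(x,a,b)\in\mathcal H$, define a linear map on $\mathcal U\times(\mathbb R^M)^E$ by

$$
L_h(u,W)=\big(u^e(x,a)+h^e(x,a)\cdot W_e\big)_{e,x,a}.
$$

A kernel and a discount factor give the array

$$h_\beta(x,a,b)=\frac{\delta_x-\beta P(x,a,b)}{1-\beta}.$$

We regard $V=(V_e(x))_{e,x}$ as an array indexed by $(e,x,a)$ that does not depend on $a$.

**Proposition 2.2 (Linear characterization).** A pair $(u',\beta')$ is feasible if and only if, for some $W$,

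$$
L_{h_{\beta'}}(u'-u,W)=(\beta/\beta'-1)\,V. \tag{3}
$$

When $\beta$ is known, the feasible payoffs form an affine space of dimension $\nu=\dim\ker L_{h_\beta}$.

*Proof.* See Appendix A.1.

Any other known shock distribution admitting the Hotz–Miller inversion changes only the left side of (2). The results of this section therefore also hold under the general shocks of Liu and Lin.

### 2.2 Strong Identifiability

Adding a constant to $u$ never changes behavior, so $\nu\ge1$. A design *identifies the payoffs* if $\nu=1$.

**Theorem 2.3 (Sharp one-kernel count).** Let $K<B$ and fix $\beta$. If $E\ge E^*$, a generic design identifies the payoffs. If $E<E^*$, no design does.

*Proof.* Set $\gamma=0$ in Theorem 2.4 below. The right side of (4) equals one exactly when $E\ge E^*$. ∎

The count depends on the features only through $K$. A single dimension of $\mathbb R^B$ outside $F$ is enough, and independent randomization by the rivals costs nothing.

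### 2.3 Partial Identifiability

Put $\gamma=0$ if $K<B$, and $\gamma=M-1$ if $K=B$.

**Theorem 2.4 (Dimension of the feasible set).** For every $E\ge1$ and every $\beta$, a generic design satisfies

$$
\nu=\max\big\{\,MAK-M(A-1)E,\quad \gamma+MK-(M-1)E,\quad \gamma+1\,\big\}. \tag{4}
$$

No design has a smaller $\nu$.

*Proof.* See Appendix A.3.

The first term is the number of unknowns minus the number of observed log-odds. The second counts payoffs that ignore the player's own action and average to a constant in each environment. The term $\gamma$ accounts for potential shaping, which cannot be removed when payoffs are saturated. Generically there is no further obstruction.

## 3 An Unknown Discount Factor

Call $\beta'$ *feasible* if $(u',\beta')$ is feasible for some $u'$. By (3), this now depends on the value functions, which are nonlinear in $u$ and $P$. Define

$$
s=\min\{A,M\},\qquad E^\circ=\left\lceil\frac{sK}{s-1}\right\rceil .
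$$

Call the model *critical* if $K<B$, $A<M$ and $A-1$ divides $K$. Let $E^\dagger=E^\circ+1$ in a critical model, and $E^\dagger=E^\circ$ otherwise.

**Theorem 3.1 (Sharp count for the discount factor).** Let $2\le K\le B$ and fix the true $\beta$.

1. If $E<E^\circ$, then for a generic design and every $u$, all but finitely many $\beta'\in(0,1)$ are feasible.
2. If $E\ge E^\dagger$, then for almost every $(P,q,u)$ the only feasible discount factor is $\beta$. If also $K<B$, the payoffs are determined up to a constant.
3. If the model is critical and $E=E^\circ$, then for almost every $(P,q,u)$ finitely many discount factors are feasible. On a nonempty open set of $(P,q,u)$, more than one is.

*Proof.* See Appendix B.

Part 2 allows $K=B$. Rival policies can thus reveal patience with no restriction on the payoff function, although the payoff function itself then remains partially identified. Table 1 lists some cases.

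**Table 1.** Numbers of policies under one kernel, for $2\le K<B$.

| Model | Earlier upper bound in (1) | Known $\beta$: $E^*$ | Unknown $\beta$: $E^\dagger$ |
|---|---|---|---|
| $A=2,\ M>K$ | $2K+1$ | $2K$ | $2K+1$ |
| $A=3,\ M>K\ge3$ | $2K+1$ | $\lceil 3K/2\rceil$ | $\lfloor 3K/2\rfloor+1$ |
| $A,M>K+1$ | $2K+1$ | $K+1$ | $K+1$ |

## 4 Identification from Multiple Equilibria

So far the rival policies have been free. We now require them to be equilibria of one game, so that they are determined by the primitives.

There are $N$ players. Player $i$ has $A_i\ge2$ actions, a discount factor $\beta_i$, and a payoff $u_i$ satisfying Assumption 2.1 with $2\le K_i<B_i$. Let $E_i^*$ and $E_i^\dagger$ be the corresponding counts. An *equilibrium* is a stationary profile $\sigma$ in which each $\sigma_i$ is the logit response to $\sigma_{-i}$. The analyst knows $P$ and the choice probabilities of $E$ equilibria.

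**Assumption 4.1 (Separated profiles).** There are $E$ pure action profiles, any two of which differ in the actions of at least three players.

**Theorem 4.2 (Equilibria attain the counts).** Fix $\beta_1,\dots,\beta_N$ and suppose Assumption 4.1 holds. There is a nonempty open set of games $(u_1,\dots,u_N,P)$, each with $E$ distinct equilibria, such that the following hold for almost every game in the set and every player $i$.

1. If $E\ge E_i^*$ and $\beta_i$ is known, these equilibria determine $u_i$ up to a constant.
2. If $E\ge E_i^\dagger$, they determine $\beta_i$, and $u_i$ up to a constant.

In no game do fewer than $E_i^*$ equilibria determine $u_i$ up to a constant.

*Proof.* See Appendix C.

For example, take binary actions and payoffs affine in the number of active rivals, so that $K_i=2$. With five players, the profiles $00000$, $11100$, $00111$ and $11011$ are separated. Four equilibria can then identify all payoffs, and three never can. With six players, a shortened Hamming code supplies eight separated profiles, and five equilibria can also identify every discount factor.

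## 5 Conclusion

We have determined how many rival policies identify payoffs and patience under one transition kernel. Together with the result of Liu and Lin for two or more kernels, this gives the payoff count for every number of kernels.

Our genericity statements range over all positive kernels. Structured families, such as those with lagged actions as states, can have further null directions. The results also concern identification only: Liu and Lin show that the system is poorly conditioned when policies are close together. Finally, Theorem 4.2 does not cover two-player games, where Assumption 4.1 fails.

## Appendix A: Proofs for a Known Discount Factor

We repeatedly use *specialization*: the generic rank of a matrix with polynomial entries is its largest rank at any real point. The entries of $L_h$ are polynomial in $h$ and the rivals' marginals. For fixed $\beta$, the affine map $P\mapsto h_\beta$ sends the positive kernels onto an open subset of $\mathcal H^{MAB}$. We may therefore test ranks at arbitrary $h\in\mathcal H^{MAB}$ and at pure rival policies.

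### A.1 Proof of Proposition 2.2

The observed probabilities sum to one. Hence any $V'$ solving (2) with $(u',\beta')$ also solves the soft Bellman equation, and feasibility is equivalent to the existence of such a $V'$. Substitute

$$V'_e=\frac{\beta}{\beta'}V_e-\frac{W_e}{1-\beta'}$$

and subtract the true equation (2). The result is (3).

For $\beta'=\beta$, the differences $u'-u$ form the projection of $\ker L_{h_\beta}$ onto $\mathcal U$. This projection is injective. Indeed, $L_{h_\beta}(0,W)=0$ gives $\|W_e\|_\infty\le\beta\|W_e\|_\infty$, so $W=0$. ∎

### A.2 Auxiliary Lemmas

Assume $E>K$ and put $n=E-K$. For each state define

$$
F_x=\{(q^e_x\cdot f)_{e\in[E]}:f\in F\}\subseteq\mathbb R^E,\qquad C_x=F_x^\perp .
$$

Thus $C_x$ is the space of linear relations among the averaged features. Since $\mathbf 1\in F$, its elements have coordinate sum zero.

**Lemma A.1 (General position).** A generic $q$ has the following properties.

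- **(G1)** For each $x$ and each $K$-element set $S\subseteq[E]$, the map $f\mapsto(q^e_x\cdot f)_{e\in S}$ is a bijection $F\to\mathbb R^S$.
- **(G2)** If $K<B$, any $K+1$ of the vectors $q^1_x,\dots,q^E_x$ are linearly independent.
- **(G3)** The sum of the spaces $C_x$ over any $m$ distinct states has dimension $\min\{mn,E-1\}$.

*Proof.* Choose profiles $b_1,\dots,b_K$ on which restriction from $F$ is bijective. Each instance of (G1) holds when the environments in $S$ play these profiles. Each instance of (G2) holds at $K+1$ distinct pure profiles. Both are therefore generic.

Given (G1), the upper bound in (G3) is clear. For the lower bound, consider the path with vertices $1,\dots,E$. Assign $n$ of its edges to each of the $m$ states, covering $\min\{mn,E-1\}$ edges in total. The edges assigned to $x$ divide the vertices into $K$ connected components. Let the environments in the $j$th component play $b_j$ at $x$.

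Then $C_x$ is spanned by the vectors $\delta_e-\delta_{e+1}$ of its edges, so the sum has the required dimension. This dimension equals $E-\dim\bigcap_xF_x$. Both at this example and under (G1), the intersection is isomorphic to the solution space of the system $k_e=q^e_x\cdot f_x$ in the unknowns $k\in\mathbb R^E$ and $f_x\in F$. Specialization applies to that system. ∎

Fix $q$ satisfying (G1)–(G3). By (G1), $\dim C_x=n$, and no nonzero element of $C_x$ is supported on $K$ coordinates. Therefore

$$
\text{the coordinate projection } C_x\to\mathbb R^S \text{ is bijective whenever } |S|=n. \tag{5}
$$

If $K<B$, put $E'=E$ and $z_e=\delta_e\in\mathbb R^E$. If $K=B$, put $E'=E-1$ and $z_e=\delta_e-\delta_E$. In both cases $z_1,\dots,z_{E'}$ are independent, and $\gamma=(M-1)(E-E')$.

**Lemma A.2 (Isolating environments).** For each state $x$ and each $n$-element set $S\subseteq[E']$, there is $g\in\mathbb R^B$ such that

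$$
\big\{(c_e\,q^e_x\cdot g)_{e\in[E]}:c\in C_x\big\}=\operatorname{span}\{z_e:e\in S\}.
$$

*Proof.* Suppose $K<B$. By (G2), the span of the $K$ vectors $q^e_x$ with $e\notin S$ contains none of the others. So some $g$ has $q^e_x\cdot g\ne0$ exactly for $e\in S$. The claim follows from (5).

Suppose $K=B$. By (G1), any $B$ of the vectors $q^e_x$ are independent. So some $g$ has $q^e_x\cdot g\ne0$ exactly for $e\in S\cup\{E\}$. By (5), the left side has dimension $n$. Its elements are supported on $S\cup\{E\}$, and they sum to zero because $g\in F$. This proves equality. ∎

For a map $\eta:\mathcal B\to\mathbb R^M$, define

$$
R_x[\eta]=\Big\{\Big(c_e\sum_bq^e_x(b)\,\eta(b)\Big)_{e\in[E]}:c\in C_x\Big\}\subseteq\mathbb R^E\otimes\mathbb R^M .
$$

Let $\mathcal H_0=\{w\in\mathbb R^M:\mathbf 1\cdot w=0\}$ and $\mathcal Z=\operatorname{span}\{z_1,\dots,z_{E'}\}$. We always have $R_x[\eta]\subseteq\mathcal Z\otimes\mathbb R^M$. This is trivial for $K<B$. For $K=B$, it holds because every coordinate of $\eta$ lies in $F$.

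**Lemma A.3 (Balanced construction).** For any list of states $x_1,\dots,x_T$, with repetitions allowed,

$$
\max_{\eta_1,\dots,\eta_T:\mathcal B\to\mathcal H_0}\ \dim\sum_{k=1}^TR_{x_k}[\eta_k]=\min\{Tn,(M-1)E'\}.
$$

*Proof.* Each summand has dimension at most $n$ and lies in $\mathcal Z\otimes\mathcal H_0$. This gives the upper bound.

For the lower bound, repeat the list $1,\dots,E'$ cyclically and cut its first $Tn$ terms into consecutive blocks $S_1,\dots,S_T$ of length $n$. Since $n\le E'$, each block has distinct entries. The number $m_e$ of blocks containing $e$ is $\lfloor Tn/E'\rfloor$ or $\lceil Tn/E'\rceil$.

Choose $w_1,\dots,w_T\in\mathcal H_0$ so that any $M-1$ or fewer are independent. Take $g_k$ from Lemma A.2 for $(x_k,S_k)$, and set $\eta_k(b)=g_k(b)w_k$. Then

$$
\sum_kR_{x_k}[\eta_k]=\bigoplus_{e\le E'}z_e\otimes\operatorname{span}\{w_k:e\in S_k\}. \tag{6}
$$

Its dimension is $\sum_e\min\{m_e,M-1\}=\min\{Tn,(M-1)E'\}$. ∎

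### A.3 Proof of Theorem 2.4

If $E\le K$, the map $f\mapsto(q^e_x\cdot f)_e$ is generically onto $\mathbb R^E$. Then $L_h$ is onto, and $\nu=MAK-M(A-1)E$. This is the largest term in (4): it is at least $ME\ge\gamma+1$, and it exceeds the second term by $M(A-1)(K-E)+(M-1)E-\gamma\ge0$.

Now let $E>K$, and let $q$ satisfy (G1)–(G3).

**Eliminating the payoffs.** A given $W$ extends to an element of $\ker L_h$ exactly when $(h^e(x,a)\cdot W_e)_e\in F_x$ for all $(x,a)$. The extension is unique by (G1). Hence

$$
\dim\ker L_h=ME-r(h),\qquad r(h)=\dim\sum_{x,a}R_x[h(x,a,\cdot)].
$$

We claim that

$$
\max_h r(h)=r^*:=\min\big\{MAn,\ (M-1)E'+\min\{Mn,E-1\}\big\}. \tag{7}
$$

Since $ME-r^*$ is the right side of (4), the theorem then follows by specialization.

**Upper bound.** There are $MA$ summands of dimension at most $n$. Also, summing coordinates in $\mathbb R^M$ maps their span onto $\sum_xC_x$, with kernel inside $\mathcal Z\otimes\mathcal H_0$. By (G3), this gives the second bound in (7).

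**Lower bound.** Fix $w_0\in\mathcal H$, and recall $s=\min\{A,M\}$. For the $s$ pairs $(x,1)$ with $x\le s$, set $h(x,1,\cdot)=w_0$. For the other $MA-s$ pairs, set $h(x,a,\cdot)=w_0+t\eta_k$, using the maps from Lemma A.3.

We have $R_x[w_0+t\eta_k]=R_x[\eta_k+w_0/t]$. Rank is lower semicontinuous, and $\mathbb R^M=\mathbb Rw_0\oplus\mathcal H_0$. So for large $t$,

$$
r(h)\ge\min\{sn,E-1\}+\min\{(MA-s)n,(M-1)E'\}.
$$

It remains to check that this meets the upper bound.

- If $A\le M$, the right side is $\min\{An,E-1\}+(M-1)\min\{An,E'\}$. It equals $MAn$ when $An<E$, and $E-1+(M-1)E'$ otherwise.
- If $A>M$ and $M(A-1)n\ge(M-1)E'$, it equals $\min\{Mn,E-1\}+(M-1)E'$.
- If $A>M$ and $M(A-1)n<(M-1)E'$, then $Mn<E$, and it equals $MAn$.

In every case it is at least $r^*$. ∎

## Appendix B: Proof of Theorem 3.1

### B.1 Algebraic Independence of the Values

Write $\ell_{e,x}(u)=\log\sum_a\exp u^e(x,a)$.

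**Lemma B.1.** Let $E>K\ge2$.

1. Under (G1), the $ME$ functions $\ell_{e,x}$ on $\mathcal U$ satisfy no nonzero polynomial relation.
2. For almost every design, the same is true of the functions $u\mapsto V_e(x)$.

*Proof.* Fix $x$. By (G1), the functionals $f\mapsto q^e_x\cdot f$ on $F$ are distinct. Choose $f\in F$ separating them, and add a constant to make it positive. After relabeling, the numbers $c_e=q^e_x\cdot f$ satisfy $0<c_1<\dots<c_E$. Set $u(x,1,\cdot)=tf$ and $u(x,a,\cdot)=0$ for $a>1$. Then

$$\ell_{e,x}=\log(A-1+\exp(c_et)).$$

The first $E-1$ of these functions are holomorphic on the strip $|\operatorname{Im}t|<\pi/c_{E-1}$. A loop in this strip around $(\log(A-1)+\mathrm i\pi)/c_E$ leaves them unchanged and adds $2\pi\mathrm i$ to the last one. A polynomial relation would thus hold for infinitely many values of its last argument. Its coefficients would then be relations among the first $E-1$ functions, so the polynomial is zero by induction. Different states involve disjoint sets of variables, and part 1 follows.

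The value $V$ is analytic in $(u,P,q)$ by the implicit function theorem. By contraction, it is continuous up to the boundary of the design space. At the boundary kernel $P(x,a,b)=\delta_x$, we have $V_e(x)=\ell_{e,x}/(1-\beta)$.

Fix a degree $d$, and fix $q$ satisfying (G1). By part 1, at this boundary kernel there are payoffs $u^{(1)},\dots,u^{(D)}$ at which the $D$ monomials in $V$ of degree at most $d$ form a nonsingular matrix. Its determinant is an analytic function on the connected design space, and is not identically zero. It therefore vanishes only on a null set. Taking the union over $d$ proves part 2. ∎

### B.2 The Set of Feasible Discount Factors

Let $\Sigma(h)\subseteq\mathbb R^{ME}$ be the space of arrays in the image of $L_h$ that do not depend on $a$. By (3),

$$
\beta'\ne\beta\text{ is feasible}\iff V\in\Sigma(h_{\beta'}). \tag{8}
$$

If $E\le K$, then for generic $q$ every $L_h$ is onto, and part 1 of the theorem holds. Assume from now on that $E>K$ and that (G1)–(G3) hold.

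Define

$$
Y(h)=\sum_{x,\,a\ge2}R_x[h(x,a,\cdot)-h(x,1,\cdot)].
$$

The array $L_h(u,W)$ is independent of $a$ exactly when $W\in Y(h)^\perp$ and the differences $u(x,a,\cdot)-u(x,1,\cdot)$ take the unique values forced by $W$. The payoffs $u(x,1,\cdot)$ remain free. Such pairs $(u,W)$ form a space of dimension $MK+ME-\dim Y(h)$. Subtracting $\dim\ker L_h$ gives

$$
\dim\Sigma(h)=MK+r(h)-\dim Y(h). \tag{9}
$$

The space $Y(h_{\beta'})$ does not depend on $\beta'$. By Lemma A.3 and specialization, its generic dimension is

$$y^*=\min\{M(A-1)n,(M-1)E'\}.$$

Fix a generic design. Then $r(h_{\beta'})\le r^*$ for every $\beta'$. Equality holds at $\beta$, and hence at all but finitely many $\beta'$, because the minors are rational in $\beta'$. Put

$$
\kappa_1=Mn-E+1,\qquad \kappa_2=M(An-E)+\gamma+1,
$$

so that $\kappa_2-\kappa_1=M(A-1)n-(M-1)E'$. Substituting $r^*$ and $y^*$ into (9) gives

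$$
\operatorname{codim}\Sigma(h_{\beta'})\ge\kappa:=\max\{0,\min\{\kappa_1,\kappa_2\}\}, \tag{10}
$$

with equality whenever $r(h_{\beta'})=r^*$.

Since $1\le\gamma+1\le M$, we have $\kappa>0$ exactly when $Mn\ge E$ and $An\ge E$. This is the condition $E\ge E^\circ$. Together with (8), it proves part 1.

Now let $E\ge E^\circ$. Taking $u(x,a,\cdot)=f_x$ and $W_e=k_e\mathbf 1$ shows that every $\Sigma(h)$ contains

$$
\Sigma_0=\{(q^e_x\cdot f_x+k_e)_{e,x}:f_x\in F,\ k\in\mathbb R^E\}.
$$

By (G3), $\Sigma_0$ has codimension $\kappa_1$. Consider the semialgebraic set $\mathcal S=\bigcup_{\beta'}\Sigma(h_{\beta'})$.

- If $\kappa_1\le\kappa_2$, then (10) gives $\mathcal S=\Sigma_0$.
- If $2\le\kappa_2<\kappa_1$, then $\dim\mathcal S\le ME-\kappa_2+1<ME$.

In either case some nonzero polynomial vanishes on $\mathcal S$. By Lemma B.1, for almost every design its value at $V$ is a nonzero analytic function of $u$. So $V\notin\mathcal S$ for almost every $u$, and $\beta$ is identified. The set of triples $(P,q,u)$ with a second feasible discount factor is $\sigma$-compact, so Fubini's theorem applies. The claim about payoffs follows from Theorem 2.3, since $E^\circ\ge E^*$.

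The only remaining case is $1=\kappa_2<\kappa_1$. This means $K<B$, $E=An$ and $A<M$, which is the critical model with $E=E^\circ$. Part 2 is proved.

In the critical case, Lemma B.1 gives $V\notin\Sigma(h_\beta)$ almost everywhere. Appending the column $V$ to $L_{h_\beta}$ then gives a rank larger than that of any $L_h$. The same holds at all but finitely many $\beta'$. This proves the finiteness in part 3.

### B.3 A Second Discount Factor in the Critical Case

Here $E=An$, $K<B$ and $M>A\ge2$. Call $(h,q)$ *regular* if (G1)–(G3) hold, $r(h)=r^*$ and $\dim Y(h)=y^*$. On this open dense set, $\Sigma(h)$ is a hyperplane that varies continuously. Write its unit normal as $\xi=(\xi_x)_x$, with $\xi_x\in\mathbb R^E$. Since $\Sigma_0\subseteq\Sigma(h)$,

$$
\xi_x\in C_x\quad\text{for all }x,\qquad \sum_x\xi_x=0. \tag{11}
$$

The spaces $\Sigma(h)^\perp$ and $Y(h)^\perp$ generically have bases that are rational in $(h,q)$. So each vanishing condition considered below either holds on the whole regular set or fails generically. In particular, every $\xi_x$ is generically nonzero. Otherwise symmetry among the states would make all of them zero.

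Write $h=\delta-G$, meaning $h(x,a,b)=\delta_x-G(x,a,b)$ with $G(x,a,b)\in\mathcal H_0$.

**Step I: Generically, $\Sigma(\delta-\lambda G)$ is not constant near $\lambda=1$.** The space $Y(\delta-\lambda G)$ is the same for all $\lambda\ne0$. For $W\in Y^\perp$, the hyperplane contains the array

$$\big(W_e(x)-\lambda G^e(x,1)\cdot W_e\big)_{e,x}.$$

If the hyperplane were constant near $\lambda=1$, we would have

$$
\sum_{e,x}\xi_x(e)\,W_e(x)=0\qquad\text{for all }W\in Y(h)^\perp. \tag{12}
$$

Suppose (12) holds on the whole regular set. Let $\Gamma$ be an invertible matrix whose columns lie in $\mathcal H$. Replacing $h$ by $\Gamma^{-1}h$ preserves regularity and $\Sigma$, and replaces $W_e$ by $\Gamma^\top W_e$. Hence

$$\sum_{e,x}\xi_x(e)\,(\Gamma\delta_x)\cdot W_e=0$$

for every such $\Gamma$. Varying one column at a time gives $\xi_x\otimes\mathcal H_0\subseteq Y(h)$. Thus

$$
c\otimes\mathcal H_0\subseteq Y(h)\quad\text{for some state }x\text{ and some unit vector }c\in C_x. \tag{13}
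$$

Fix $q$ satisfying (G1)–(G3). The regular $h$ are dense, by (7) and Lemma A.3. By compactness of the unit sphere, (13) extends to every $h$ with $\dim Y(h)=y^*$. It therefore holds when $Y(h)$ is the space (6) with $T=M(A-1)$.

For that space, the numbers $M-1-m_e$ are nonnegative, differ by at most one, and sum to $(M-A)n\ge n$. At least $n$ of them are positive. By (6) and (13), $c$ vanishes at those coordinates. This contradicts (5), so (12) fails generically.

**Step II: A function with both signs.** Write $u_x=u(x,\cdot,\cdot)\in F^A$, and define

$$
\psi_x(u_x)=\sum_e\xi_x(e)\,\ell_{e,x}(u),\qquad \psi(u)=\sum_x\psi_x(u_x).
$$

Call $G$ *admissible* if each $G(x,a,b)$ is positive outside coordinate $x$. This is a nonempty open condition. Take a sequence of generic pairs $(G,q)$, with $G$ admissible, such that $q$ converges to a state-independent family satisfying (G1). Pass to a subsequence along which $\xi$ converges.

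In the limit, (11) gives $\psi_x(0)=0$ and $\sum_x\psi_x(v)=0$ for every $v\in F^A$. By Lemma B.1, some $\psi_x(v)$ is nonzero. For that $v$, one summand is positive and another is negative. Placing $v$ at one of these states and zero elsewhere shows that $\psi$ takes both signs.

The same is true far enough along the sequence. Fix such a pair $(G,q)$.

**Step III: A sign change in $\lambda$.** By Step I, choose $\lambda_0>0$ near $1$ such that $\delta-\lambda G$ is regular between $1$ and $\lambda_0$, and the normal $\xi'$ at $\lambda_0$ is not proportional to $\xi$. Orient the normals continuously along this interval. Define $\psi'$ from $\xi'$ as in Step II. We claim that $\psi(u)\psi'(u)<0$ for some $u$.

Suppose not. Each $\psi_x$ is nonconstant, so its range is a nondegenerate interval. By Step II, zero is interior to the sum of these intervals. By Sard's theorem, we can choose regular values in their interiors that sum to zero. This gives a zero $\bar u$ of $\psi$ at which every $\nabla\psi_x$ is nonzero.

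Near $\bar u$, the zero set of $\psi$ is a hypersurface across which $\psi$ changes sign. So $\psi'$ vanishes on it. At each of its points there is therefore a scalar $\mu$ with

$$\nabla\psi'_x(u_x)=\mu\nabla\psi_x(u_x)\qquad\text{for all }x.$$

Since $M\ge3$, we can move any $u_x$ freely within this hypersurface, holding a second state's payoff fixed and compensating at a third state. The fixed state forces $\mu$ to keep its value at $\bar u$. Thus each $\psi'_x-\mu\psi_x$ is constant on an open set, and hence everywhere. Lemma B.1 gives $\xi'=\mu\xi$, a contradiction.

**Step IV: Returning to kernels.** Take $u$ from Step III, and let $P(x,a,b)=\delta_x+\varepsilon G(x,a,b)$. This is a positive kernel for small $\varepsilon>0$. Moreover,

$$
h_{\beta'}=\delta-\lambda G\qquad\text{when}\qquad \beta'=\frac{\lambda}{\lambda+\varepsilon}.
$$

As $\varepsilon\to0$, we have $(1-\beta)V_e(x)\to\ell_{e,x}(u)$. So for small $\varepsilon$, the inner product of $V$ with the normal of $\Sigma(h_{\beta'})$ changes sign on a compact interval of $\beta'$ inside $(\beta,1)$.

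Both the regularity along this interval and the sign change persist under small changes of $(P,q,u)$. The intermediate value theorem and (8) give a feasible $\beta'\ne\beta$ throughout an open set. ∎

## Appendix C: Proof of Theorem 4.2

The last assertion of the theorem follows from the lower bound in Theorem 2.4. By specialization, that bound also holds for kernels with zero entries. We prove the rest in three steps.

**Step I: An open set of games with $E$ equilibria.** Let $\alpha^1,\dots,\alpha^E$ be the separated profiles. Choose $c\in\mathbb R^M$ and positive distributions $\rho^+,\rho^-$ on the states with $(\rho^+-\rho^-)\cdot c>0$. Give every player the payoff $tc(x)$. Draw the next state from $\rho^+$ if one of the $\alpha^e$ is played, and from $\rho^-$ otherwise.

Suppose the rivals of player $i$ play $\alpha^e_{-i}$ at every state. Then the soft value of $i$ is $tc$ plus a constant. The action value of $\alpha^e_i$ exceeds every other action value by $t\beta_i(\rho^+-\rho^-)\cdot c$.

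The soft Bellman operator is a $\beta_i$-contraction, and values are $O(t)$. Hence values and action values, divided by $t$, are Lipschitz in the rivals' policies uniformly in $t\ge1$. On a small fixed ball around $\alpha^e$, the gaps therefore exceed $\omega t$ for some $\omega>0$, and the values remain nonconstant.

On this ball, the joint logit response lies within $O(\exp(-\omega t))$ of $\alpha^e$ and has Lipschitz constant $O(t\exp(-\omega t))$. For large $t$ it is a contraction of the ball, with a unique fixed point $\sigma^e$. By the implicit function theorem, $\sigma^1,\dots,\sigma^E$ extend smoothly, as locally unique equilibria, to an open set $\mathcal O$ of games.

For each state $x$, consider the following linear functionals of a function $g$ on action profiles:

$$
g\mapsto g(\sigma^e(x)),\qquad g\mapsto g(a,\sigma^e_{-j}(x))-g(1,\sigma^e_{-j}(x)). \tag{14}
$$

Here $g$ is extended multilinearly, and the indices are $e\in[E]$, $j\in[N]$ and $a\ge2$. At $\sigma^e=\alpha^e$, the functionals with index $e$ form a basis for the span of the evaluations on the Hamming ball of radius one around $\alpha^e$. These balls are disjoint by Assumption 4.1, so the functionals (14) are independent.

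Choosing the neighborhoods above small enough, we may assume that (14) remains independent and all values remain nonconstant throughout $\mathcal O$.

**Step II: Each player's problem varies freely.** Let $P_i^e(x,a)=P(x,a,\sigma^e_{-i}(x))$. We show that

$$
\pi_i:(u_1,\dots,u_N,P)\longmapsto\big(u_i,(\sigma^e_{-i})_e,(P_i^e)_e\big)
$$

is a submersion on $\mathcal O$, by constructing a smooth local section through any given game.

Take a nearby target $(u_i,(\sigma^e_{-i}),(P_i^e))$, and keep the other players' payoffs fixed. The target determines the logit responses $\sigma_i^e$. It also determines the mean kernels and the differences

$$
\bar P^e(x)=\sum_a\sigma_i^e(a\mid x)P_i^e(x,a),\qquad D_i^e(x,a)=P_i^e(x,a)-P_i^e(x,1).
$$

For $j\ne i$, let $v_j^e(x)$ be the expected payoff of $j$ under $\sigma^e(x)$ plus the entropy of $\sigma_j^e(x)$. Set $V_{j,e}=(I-\beta_j\bar P^e)^{-1}v_j^e$, as in the representation of Aguirregabiria and Mira (2007). With $D_j^e$ defined like $D_i^e$, the policy $\sigma^e_j$ is the logit response exactly when

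$$
\beta_jD_j^e(x,a)\cdot V_{j,e}=\log\frac{\sigma^e_j(a\mid x)}{\sigma^e_j(1\mid x)}-u_j^e(x,a)+u_j^e(x,1)\qquad\text{for all }x\text{ and }a\ge2. \tag{15}
$$

Indeed, (15) gives the differences of (2) across actions, and the definition of $V_{j,e}$ gives its average.

Since $V_{j,e}$ is nonconstant, we can satisfy (15) by adding to the original $D_j^e(x,a)$ a multiple of the projection of $V_{j,e}$ onto $\mathcal H_0$. This correction is smooth in the target and vanishes at the original game.

By the independence of (14), there is a smooth minimum-norm correction of $P$ that realizes all the prescribed $\bar P^e$ and $D_j^e$, including those for $j=i$. It preserves row sums, and it preserves positivity for nearby targets. Each $\sigma^e$ is an equilibrium of the corrected game. By local uniqueness, it is the equilibrium selected in Step I. This is the required section.

**Step III: Excluding the exceptional sets.** Identification for player $i$ depends only on the value of $\pi_i$. Let $\mathcal N_i$ be the set of values at which the relevant conclusion fails.

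Treat $u_i$, the rival policies and $P$ as free variables. By the independence of (14), the map from these variables to $(u_i,(\sigma_{-i}^e),(P_i^e))$ is a submersion near the points under consideration. By Theorem 2.3 or Theorem 3.1, the preimage of $\mathcal N_i$ under this map is null. Hence $\mathcal N_i$ is null in a neighborhood of $\pi_i(\mathcal O)$.

By Step II, $\pi_i^{-1}(\mathcal N_i)$ is null in $\mathcal O$. Taking the union over the $N$ players completes the proof. ∎
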